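# Conservative Contextual Bandits: The Optimal Price of Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative contextual bandit algorithm must keep its cumulative cost within a factor $1+\alpha$ of a baseline policy's cost at every round. For general function classes, Deb, Ghavamzadeh and Banerjee (2025) reduced this problem to online regression. They bounded the extra regret caused by the constraint by $\mathcal O\big(KR/(\alpha y_l(\Delta_l+\alpha y_l))\big)$. Here $K$ is the number of arms, $R$ is the regression regret plus a $\log(1/\delta)$ confidence term, and $y_l,\Delta_l$ are lower bounds on the baseline's cost and gap. This is of order $\alpha^{-2}$ as soon as the baseline is optimal in one round.

With the same squared loss oracle, we lower the extra regret to $\mathcal O\big(KR/(\alpha y_l)+J\log(2J/\delta)/\alpha\big)$, where $J\le\log(e/\alpha)$. The algorithm is never told the baseline's expected costs. With a log loss oracle, $y_l$ disappears and the regret is first-order with high probability. For classes of $N$ functions we prove a lower bound that matches the extra regret, $\big(K\log(N/\delta)+J\log(2J/\delta)\big)/\alpha$, up to a universal constant. At the cost of logarithmic factors in the horizon, the constraint also holds under arbitrary misspecification.

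**Keywords:** Conservative Bandits, Regression Oracles, First-Order Regret, Lower Bounds

## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context for each of $K$ arms, plays one arm, and observes its noisy cost. For non-linear cost functions, Foster and Rakhlin (2020) and Foster and Krishnamurthy (2021) reduced regret minimization to online regression. Both reductions explore by Inverse Gap Weighting (IGW), which goes back to Abe and Long (1999).

Exploration can make a learner worse, for a while, than the policy it replaces. Conservative bandits (Wu et al., 2016; Kazerouni et al., 2017) limit this damage: the learner's cumulative cost may never exceed $1+\alpha$ times that of a baseline. We call the resulting additive term in the regret the *price of safety*.

For general function classes, the best guarantee we know of is Theorem 3.1 of Deb et al. (2025). Their algorithm C-SquareCB is given the baseline's expected costs. With probability $1-\delta$ it is safe and has regret

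$$
\mathcal O\Big(\sqrt{KTR}+\frac{KR}{\alpha y_l(\Delta_l+\alpha y_l)}\Big). \tag{1}
$$

Here $\Delta_l$ must bound the baseline's gap from below in *every* round. If the baseline ever picks an optimal arm, then $\Delta_l=0$ and the price is $KR/(\alpha y_l)^2$. The square arises because the analysis counts the baseline rounds using the smallest gap, then charges each of them the largest gap.

We replace the deterministic safety test by a coin. The learner keeps a *cushion*, which is a cautious estimate of its unspent budget. It leaves the baseline with odds proportional to this cushion. The coin ignores the current context, so an adversary cannot place the large gaps in the baseline rounds. Regret from the baseline is therefore matched by growth in the logarithm of the cushion, up to the oracle's errors. Appendix A describes the origins of these ideas and other related work.

Our contributions are as follows.

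1. **A smaller price with squared loss.** We remove the factor $1/(\Delta_l+\alpha y_l)$ from (1). The logarithmic term that replaces it multiplies neither $K$ nor the regression regret. The baseline's expected costs are not needed (Theorem 3.1).
2. **Safety without realizability.** After a change of one parameter, the constraint holds for arbitrary mean costs and arbitrary predictions (Corollary 3.1).
3. **A first-order bound with log loss.** We obtain regret $\tilde{\mathcal O}(\sqrt{KL^*R}+KR/\alpha)$ with high probability, where $L^*$ is the cost of the optimal policy. Nothing is assumed about the baseline (Theorem 4.1).
4. **A matching lower bound.** For finite classes our price is optimal up to a universal constant, including its logarithmic factors. This holds even against learners that know the baseline's expected costs (Theorem 5.1).

## 2 Problem Formulation

**Contextual Bandits:** In round $t\in[T]$, an adaptive adversary reveals contexts $\mathbf x_{t,1},\dots,\mathbf x_{t,K}$, with $K\ge2$, and a baseline action $b_t\in[K]$. The learner plays $a_t$ and observes $y_t:=y_{t,a_t}\in[0,1]$. We write $\mathbb E_t$ for expectation given the past, the current contexts and $b_t$. Given these, the costs are independent of the learner's randomization in round $t$.

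**Assumption 1 (Realizability).** Some $[0,1]$-valued function $h$ in a known class $\mathcal H$ satisfies $\mathbb E_t[y_{t,a}]=h(\mathbf x_{t,a})$ for all $t$ and $a$.

**Definition 2.1 (Regret).** With $h_t^*=\min_a h(\mathbf x_{t,a})$, let
$$\mathrm{Reg}_{\rm CB}(T)=\sum_{t\le T}\big(h(\mathbf x_{t,a_t})-h_t^*\big),\qquad L^*=\sum_{t\le T}h_t^*.$$

**Conservative Contextual Bandits:** Let $c_t=h(\mathbf x_{t,b_t})$ be the baseline's expected cost and $\Delta_t=c_t-h_t^*$ its gap. Neither is revealed to our algorithms. Throughout, $\alpha\in(0,1]$ and $\delta\in(0,1)$.

**Definition 2.2 (Performance Constraint).** The *surplus* $S_t$ must stay non-negative:

$$
S_t:=\sum_{i\le t}\big((1+\alpha)c_i-h(\mathbf x_{i,a_i})\big)\ge0\qquad\text{for all }t\in[T]. \tag{2}
$$

**Assumption 2 (Baseline Bounds).** For all $t$: (a) $\Delta_t\ge\Delta_l$ for a given $\Delta_l\ge0$; (b) $c_t\ge y_l$ for a given $y_l>0$.

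Part (a) always holds with $\Delta_l=0$. Our upper bounds use part (b) only with squared loss. We set
$$\beta=\min\{1,\alpha+\Delta_l\},\qquad J=\log(e/\beta),\qquad \iota=\log(16/\delta).$$
The symbols $\mathcal O,\Omega,\Theta$ hide only universal constants.

## 3 Reduction to Online Regression with Squared Loss

**Online Regression with Squared Loss:** An oracle predicts $\hat y_{t,a}\in[0,1]$ from $\mathbf x_{t,a}$ and the earlier pairs $(\mathbf x_{i,a_i},y_i)$.

**Assumption 3 (Squared Loss Oracle).** On every sequence,
$$\sum_{t\le T}(\hat y_{t,a_t}-y_t)^2-\inf_{f\in\mathcal H}\sum_{t\le T}(f(\mathbf x_{t,a_t})-y_t)^2\le \mathrm{Reg}_{\rm Sq}(T),$$
where $\mathrm{Reg}_{\rm Sq}(T)\ge1$ is known.

Given predictions $\hat y$ with minimizer $z$, and $\eta\in(0,1]$, let $P(\hat y,\eta)$ be the IGW distribution

$$
p_a=\frac1{K+\gamma(\hat y_a-\hat y_z)}\ \ (a\ne z),\qquad p_z=1-\sum_{a\ne z}p_a,\qquad \gamma=\frac{2K}{\eta y_l}. \tag{3}
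$$

In this section $R=\mathrm{Reg}_{\rm Sq}(T)+\iota$, $\Gamma=2KR/y_l$ and $\hat w_t=y_l$. The algorithm also uses a *reserve* $B$ and a *unit* $U$:

$$
B=\frac{401\,\Gamma}{\beta},\qquad U=256\log\frac{2\log_2(4B)}{\delta}. \tag{4}
$$

---

**Algorithm 1: Cushion-SquareCB**

Start in Phase 1 with $G_0=M_0=W_0=0$ and $Y=0$. For $t=1,\dots,T$:

1. Receive the contexts and $b_t$, obtain the predictions $\hat y_t$, and set $\eta_t=\sqrt{\Gamma/(\Gamma+Y)}$.
2. **In Phase 1:**
   - Set $k_t=\max\{1,W_{t-1}/U\}$ and $\rho_t=\dfrac{\alpha k_t}{1+\alpha k_t}\,\mathbf 1\{W_{t-1}\ge U\}$. Draw $Z_t\sim\mathrm{Ber}(\rho_t)$.
   - If $Z_t=0$, play $b_t$. Otherwise play $a_t\sim p_t=P\big(\hat y_t,\ \min\{\eta_t,\alpha/10\}/\rho_t\big)$.
   - Observe $y_t$ and set
   $$g_t=(1-Z_t)\frac{\rho_t+\alpha/2}{1-\rho_t}\,y_t-Z_t\Big(1+\frac1{8k_t}\Big)y_t.$$
   - Set $G_t=G_{t-1}+g_t$, $\ M_t=\max\{M_{t-1},G_t\}$ and $W_t=G_t-M_t/2$.
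3. **In Phase 2:** set $\rho_t=Z_t=1$, play $a_t\sim p_t=P(\hat y_t,\eta_t)$, and observe $y_t$.
4. Update the oracle with $(\mathbf x_{t,a_t},y_t)$ and add $\hat w_t$ to $Y$.
5. If in Phase 1 and $G_t\ge4B+2U$, reset $Y=0$ and move permanently to Phase 2.

---

The sum $G_t$ is an importance-weighted estimate of $S_t$ with a deliberate downward bias. Half of its running maximum is set aside to absorb estimation error, and the remainder $W_t$ is the cushion. Phase 1 ends when the surplus is large enough to cover all future exploration. Apart from the oracle, a round takes $\mathcal O(K)$ time.

**Theorem 3.1 (Regret Bound for Cushion-SquareCB).** *Under Assumptions 1, 2 and 3, with probability at least $1-\delta$, Algorithm 1 satisfies (2) and*

$$
\mathrm{Reg}_{\rm CB}(T)=\mathcal O\Big(\underbrace{\sqrt{KTR}}_{I}+\underbrace{\frac{KR}{\alpha y_l}}_{II}+\underbrace{\frac{J\log(2J/\delta)}{\alpha}}_{III}\Big). \tag{5}
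$$

**Remark 3.1 (Comparison with C-SquareCB).** Term $I$ is the unconstrained rate. Term $II$ is the price in (1) multiplied by $\Delta_l+\alpha y_l\le2\beta$. Term $III$ is $\mathcal O(\iota/(\alpha\beta))$. Hence (5) never exceeds (1) by more than a constant factor.

For $\Delta_l=0$, and ignoring logarithms, the price falls from $KR/(\alpha y_l)^2$ to $KR/(\alpha y_l)$. Term $I$ then dominates from $T\approx KR/(\alpha y_l)^2$ onwards, rather than from $T\approx KR/(\alpha y_l)^4$.

**Remark 3.2 (Inputs).** C-SquareCB needs every $c_t$, whereas Algorithm 1 needs the two numbers $y_l$ and $\Delta_l$. A learner with no information on the gap takes $\Delta_l=0$, which changes only $J$, to $\log(e/\alpha)$. Remark 3.4 dispenses with both inputs when $c_t$ is revealed.

*Proof of Theorem 3.1.* The lemmas below are proved in Appendix B. Let $\tau\le T$ be the last round of Phase 1, and call a round *active* if $\rho_t>0$. Define
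$$\mu_t=\sum_a p_{t,a}h(\mathbf x_{t,a}),\qquad r_t=\mu_t-h_t^*,\qquad \bar r_t=(1-\rho_t)\Delta_t+\rho_tr_t,$$
where $p_t$ is arbitrary in inactive rounds. Thus $\bar r_t$ is the conditional expected regret of round $t$.

Put $w_t=y_l$. For a set $I$ of rounds, let $L_I=\sum_{I}w_t$ and $\bar R_I=\sum_I\bar r_t$, and let $\mathrm{Reg}_I$ be the regret incurred in $I$. So that Section 4 can reuse the proof, Steps 2 to 5 use only Lemma 3.1 and the relations

$$
0\le w_t\le c_t,\qquad \hat w_t\in[0,1],\qquad w_t\le\mathbb E_t\hat w_t\le w_t+\bar r_t,\qquad \Gamma\ge4\iota. \tag{6}
$$

**1. Reduction to Regression:** Let $e_t=\frac K{2y_l}\sum_ap_{t,a}(\hat y_{t,a}-h(\mathbf x_{t,a}))^2$.

**Lemma 3.1.** *If $p_t=P(\hat y_t,\eta)$ with $\eta\in(0,1]$, then $r_t\le\eta w_t+e_t/\eta$. With probability at least $1-\delta/16$, we have $\sum_{t\le T}\rho_te_t\le\Gamma$.*

**2. Two Properties of the Cushion:** The next two lemmas hold for every $B\ge1$, with $U$ as in (4), and for every choice of the distributions $p_t$.

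**Lemma 3.2.** *With probability at least $1-\delta/2$, we have $S_t\ge0$ for all $t\le\tau$, and $S_\tau\ge B$ if the algorithm moves to Phase 2.*

**Lemma 3.3.** *With probability at least $1-\delta/16$,*
$$\frac13\bar R_{[\tau]}\le\frac{3U+2U\log(1+4B/U)}\alpha+2\sum_{t\le\tau\text{ active}}\Big(r_t-\frac{c_t}{10k_t}\Big).$$

**3. The Exploration Schedule:**

**Lemma 3.4.** *With probability at least $1-6\delta/16$, every initial segment $I$ of either phase, with last round $n$, satisfies*
$$\sum_{t\in I}\eta_tw_t+\frac\Gamma{\eta_n}\le8\sqrt{\Gamma L_I}+8\sqrt{\Gamma\bar R_I}+4\Gamma,\qquad \mathrm{Reg}_I\le2\bar R_I+\iota.$$

The four failure probabilities add up to $\delta$. From now on, assume that all four conclusions hold.

**4. Bounding the Regret:** In an active round of Phase 1 we have $1/\rho_t=1+1/(\alpha k_t)$. The parameter passed to $P$ is therefore at most $\min\{\eta_t,\alpha/10\}+1/(10k_t)\le1/5$. Since $w_t\le c_t$ and $\eta_t$ is non-increasing within a phase, Lemma 3.1 gives
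$$r_t-\frac{c_t}{10k_t}\le\eta_tw_t+\Big(\frac1{\eta_\tau}+\frac{10}\alpha\Big)\rho_te_t.$$
Insert this into Lemma 3.3, and apply Lemmas 3.1 and 3.4:
$$\frac13\bar R_{[\tau]}\le\frac{3U+2U\log(1+4B/U)+20\Gamma}\alpha+16\sqrt{\Gamma L_{[\tau]}}+16\sqrt{\Gamma\bar R_{[\tau]}}+8\Gamma.$$
Solving for $\bar R_{[\tau]}$ and using the second part of Lemma 3.4, we get

$$
\mathrm{Reg}_{[\tau]}=\mathcal O\Big(\sqrt{\Gamma L_{[\tau]}}+\frac{\Gamma+U+U\log(1+4B/U)}\alpha\Big). \tag{7}
$$

By (4), $U\log(1+4B/U)\le U\log(1/\beta)+1604\,\Gamma$. Also $\log_2(4B)=\mathcal O(J+\log\Gamma)$ and $\log(J+\log\Gamma)\le\log J+(\log\Gamma)/J$. The numerator in (7) is thus
$$\mathcal O(\Gamma+UJ)=\mathcal O\big(\Gamma+J\log(2J/\delta)\big).$$

For an initial segment $I$ of Phase 2, Lemmas 3.1 and 3.4 give $\bar R_I\le8\sqrt{\Gamma L_I}+8\sqrt{\Gamma\bar R_I}+4\Gamma$. Using $8\sqrt{\Gamma\bar R_I}\le\bar R_I/2+32\Gamma$, we get $\bar R_I\le16\sqrt{\Gamma L_I}+72\Gamma$, and so

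$$
\mathrm{Reg}_I\le32\sqrt{\Gamma L_I}+145\,\Gamma. \tag{8}
$$

Adding the two phases,

$$
\mathrm{Reg}_{\rm CB}(T)=\mathcal O\Big(\sqrt{\Gamma L_{[T]}}+\frac{\Gamma+J\log(2J/\delta)}\alpha\Big). \tag{9}
$$

Since $\Gamma L_{[T]}=2KRT$, this is (5).

**5. Performance Constraint:** Lemma 3.2 covers Phase 1. Let $I$ be an initial segment of Phase 2 with last round $n$. As $w_t\le c_t\le1$, we have $\alpha c_t+\Delta_t\ge\beta w_t$. By (8),
$$
\begin{aligned}
S_n&=S_\tau+\sum_{t\in I}(\alpha c_t+\Delta_t)-\mathrm{Reg}_I\\
&\ge B+\beta L_I-32\sqrt{\Gamma L_I}-145\,\Gamma\ \ge\ B-\frac{256\,\Gamma}\beta-145\,\Gamma\ \ge\ 0.\qquad\blacksquare
\end{aligned}
$$

**Remark 3.3 (Why $J$ does not multiply $KR$).** The cushion is computed from observed costs, so the unit $U$ only has to cover their noise. Each doubling of the cushion then costs $\mathcal O(U/\alpha)$ regret. The oracle's errors are charged once over the whole run, rather than once per doubling. This works because the IGW parameter $\gamma$ is proportional to $\rho_t$, the rate at which the oracle receives exploratory data.

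The oracle's guarantee enters the safety argument only in Phase 2, and that phase can be switched off.

**Corollary 3.1 (Safety without Realizability).** *Let $T\ge16$. Run Algorithm 1 with $B=3T$ and the corresponding $U$. For arbitrary predictions, and arbitrary conditional means $\mathbb E_t[y_{t,a}]$ in place of $h(\mathbf x_{t,a})$, constraint (2) holds with probability at least $1-\delta/2$. If Assumptions 1, 2(b) and 3 hold, then with probability at least $1-\delta$ so does (5), with term $III$ replaced by $\alpha^{-1}\log T\,\log(\delta^{-1}\log T)$.*

*Proof.* The proof of Lemma 3.2 uses none of the assumptions. On its event Phase 2 is never reached, because $S_t\le2T<B$. The regret bound is then (7). $\blacksquare$

**Remark 3.4 (Revealed baseline costs).** If $c_t$ is revealed before acting, $y_l$ need not be known. Take $B=3T$ and use (3) with $\gamma_t=\rho_t\max\{\sqrt{KT/R},\,20K/(\alpha c_t)\}$. Then $2K/\gamma_t\le2\sqrt{KR/T}+c_t/(10k_t)$. By (11) and (12) in Appendix B, the sum in Lemma 3.3 is at most $3\sqrt{KTR}+20KR/(\alpha y_l)$. The guarantees of Corollary 3.1 follow.

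## 4 First-Order Regret Bound with Log Loss

**Online Regression with KL Loss:** Let $\ell(\hat y,y)=y\log\frac1{\hat y}+(1-y)\log\frac1{1-\hat y}$.

**Assumption 4 (KL Loss Oracle).** The predictions lie in $(0,1)$, and on every sequence
$$\sum_{t\le T}\ell(\hat y_{t,a_t},y_t)-\inf_{f\in\mathcal H}\sum_{t\le T}\ell(f(\mathbf x_{t,a_t}),y_t)\le\mathrm{Reg}_{\rm KL}(T),$$
where $\mathrm{Reg}_{\rm KL}(T)\ge1$ is known.

Excluding the endpoints is harmless. Mixing each prediction with $1/2$, with weight $1/(2T)$, adds at most $1$ to the regret.

*Cushion-FastCB* is Algorithm 1 with $R=\mathrm{Reg}_{\rm KL}(T)+\iota$, $\Gamma=560KR$ and $\hat w_t=y_t$. Its sampler $P(\hat y,\eta)$ is the reweighted IGW distribution of Foster and Krishnamurthy (2021):

$$
p_a=\frac{\hat y_z}{K\hat y_z+\gamma(\hat y_a-\hat y_z)}\ \ (a\ne z),\qquad p_z=1-\sum_{a\ne z}p_a,\qquad\gamma=\frac{10K}\eta. \tag{10}
$$

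**Theorem 4.1 (Regret Bound for Cushion-FastCB).** *Under Assumptions 1, 2(a) and 4, with probability at least $1-\delta$, Cushion-FastCB satisfies (2) and*
$$\mathrm{Reg}_{\rm CB}(T)=\mathcal O\Big(\sqrt{KL^*R}+\frac{KR+J\log(2J/\delta)}\alpha\Big).$$
*Corollary 3.1 carries over with the same change to the last term.*

**Remark 4.1 (Comparison with C-FastCB).** The first-order bound of Deb et al. (2025) holds in expectation and has an extra factor $\sqrt{\log L^*}$ in its leading term. Its price is proportional to $1/(\alpha y_l(\Delta_l+\alpha y_l))$, up to a logarithm. Its exploration schedule is defined through the optimal costs $h_t^*$. Theorem 4.1 uses only observed costs and allows baselines of arbitrarily small cost.

*Proof of Theorem 4.1.* Take $w_t=h_t^*$. Then $\mathbb E_t\hat w_t=w_t+\bar r_t$, so (6) holds. Appendix C proves the conclusion of Lemma 3.1 with
$$e_t=140K\sum_ap_{t,a}\frac{(\hat y_{t,a}-h(\mathbf x_{t,a}))^2}{\hat y_{t,a}+h(\mathbf x_{t,a})}.$$
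Steps 2 to 5 and the proof of Corollary 3.1 now apply unchanged. The bound is (9) with $L_{[T]}=L^*$. $\blacksquare$

## 5 A Matching Lower Bound

In this section the learner is told $c_t$ before acting. An *instance* is a function $h\in\mathcal H$ together with an adversary satisfying Assumptions 1 and 2 with $y_l=1/4$. An algorithm *guarantees regret $\mathfrak R$ on $\mathcal H$* if, on every instance, with probability at least $1-\delta$ it satisfies both (2) and $\mathrm{Reg}_{\rm CB}(T)\le\mathfrak R$. Let
$$\Lambda=K\log(N/\delta)+J\log(2J/\delta).$$

**Theorem 5.1 (The Price of Safety).** *Let $K\ge3$, $\delta\le10^{-3}$, $\beta\le10^{-3}$, $N\ge\max\{K^2,1/\beta\}$ and $T\ge\Lambda\alpha^{-3/2}$. There is a class $\mathcal H$ of at most $N$ functions such that every algorithm guaranteeing regret $\mathfrak R$ on $\mathcal H$ has $\mathfrak R=\Omega(\Lambda/\alpha)$.*

**Remark 5.1 (Tightness).** The KL loss is $1$-exp-concave, so exponential weights has KL regret at most $\log N$ on a class of $N$ functions. Theorem 4.1 therefore guarantees
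$$\mathcal O\big(\sqrt{KT\log(N/\delta)}+\Lambda/\alpha\big).$$
Under the conditions of Theorem 5.1, this is optimal up to a universal constant whenever the second term dominates. That includes all horizons $\Lambda\alpha^{-3/2}\le T\le\Lambda\alpha^{-2}$. When the first term dominates, the bound is that of unconstrained SquareCB.

*Proof of Theorem 5.1.* Appendix D constructs three classes, each of size at most $N$. They force, respectively:

1. $\mathfrak R=\Omega(K\log(1/\delta)/\alpha)$;
2. $\mathfrak R=\Omega(K\log N/\alpha)$;
3. $\mathfrak R=\Omega(J\log(2J/\delta)/\alpha)$.

Choose the class with the largest bound. $\blacksquare$

## 6 Conclusion

Randomizing the decision to explore lowers the known price of safety for general function classes from order $\alpha^{-2}$ to order $\alpha^{-1}$, up to logarithms. It also removes the need to know the baseline's costs. For finite classes and adaptive contexts, the resulting price is optimal up to a constant. We have not optimized constants or run experiments. We leave open whether the lower bound persists for oblivious contexts, and whether safety without realizability must cost a factor $\log T$ in the last term.

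## References

- N. Abe and P. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- P. Auer, N. Cesa-Bianchi and C. Gentile (2002). Adaptive and self-confident on-line learning algorithms. *JCSS*.
- F. Black and A. Perold (1992). Theory of constant proportion portfolio insurance. *J. Economic Dynamics and Control*.
- Z. Chase, S. Ito and I. Mehalel (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
- R. Deb, M. Ghavamzadeh and A. Banerjee (2025). Conservative contextual bandits: Beyond linear representations. *ICLR*; arXiv:2412.06165.
- R. Deb, M. Ghavamzadeh and A. Banerjee (2026). Conservative dueling bandits: Preference learning under baseline constraints. arXiv:2610.36708.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman (2008). Regret to the best vs. regret to the average. *Machine Learning*.
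- D. Foster and A. Krishnamurthy (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.
- D. Foster and A. Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric and M. Pirotta (2020). Improved algorithms for conservative exploration in bandits. *AAAI*.
- S. Gerchinovitz and T. Lattimore (2016). Refined lower bounds for adversarial bandits. *NeurIPS*.
- S. Grossman and Z. Zhou (1993). Optimal investment strategies for controlling drawdowns. *Mathematical Finance*.
- S. Ito (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*.
- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy (2017). Conservative contextual linear bandits. *NeurIPS*.
- A. Müller, J. Schneider, S. Skoulakis, L. Viano and V. Cevher (2025). Best of both worlds: Regret minimization versus minimax play. *ICML*.
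- D. Sarkar and A. Sinha (2026). A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.
- A. Slivkins, X. Zhou, K. A. Sankararaman and D. Foster (2022). Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. arXiv:2211.07484.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári (2016). Conservative bandits. *ICML*.
- Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang and S. Du (2022). A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*.

## A Related Works

**Conservative Bandits.** Wu et al. (2016) introduced the problem. Kazerouni et al. (2017) and Garcelon et al. (2020) treated linear contexts. In those settings an unknown baseline can be handled with confidence sets.

Yang et al. (2022) gave upper and lower bounds that match up to logarithms for a baseline with a fixed gap $\Delta$ and reward $\mu$. For $K$ arms their price is $K\Delta/(\alpha\mu(\Delta+\alpha\mu))$. The cancellation of $\Delta$ in this expression is lost when the gap varies with the context. Our Phase 2 uses the idea, present in Wu et al. and Yang et al., that a finite reserve can pay for all later exploration.

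The closest work is Deb et al. (2025), whose problem and oracles we adopt. Deb et al. (2026) study the constraint under preference feedback.

**Regression Oracles.** The samplers and their per-round inequalities are due to Foster and Rakhlin (2020) and Foster and Krishnamurthy (2021). The latter also suggest tuning by observed costs. Our schedule $\eta_t$ is a self-confident tuning in the sense of Auer et al. (2002). Slivkins et al. (2022) and Sarkar and Sinha (2026) combine IGW with multipliers or virtual queues for long-term constraints. The derivative of our potential plays the role of such a multiplier.

**Mixing with a Baseline.** Even-Dar et al. (2008) increase a learner's weight against a baseline geometrically, and Müller et al. (2025) do so under bandit feedback. Taking risk in proportion to a cushion is the principle of portfolio insurance (Black and Perold, 1992). A floor at a fraction of the running maximum appears in Grossman and Zhou (1993).

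**Lower Bounds.** Our first construction is a high-probability version of the budget argument of Wu et al. (2016), in the spirit of Gerchinovitz and Lattimore (2016). The second borrows the paired arms of Ito (2024), and the rule of Chase et al. (2025) that refreshes a pair only when it is played. We know of no earlier version of the third.

## B Proof of Regret Bound for Cushion-SquareCB

We use Ville's inequality in the following form. If $V_t$ is determined by the end of round $t$ and $\mathbb E_te^{V_t}\le1$, then with probability at least $1-e^{-x}$ all partial sums of $V_t$ are at most $x$. This also applies to any subset of rounds selected before the learner randomizes, by setting $V_t=0$ elsewhere.

**Proof of Lemma 3.1.** Lemma 3 of Foster and Rakhlin (2020) states that, for every $\gamma>0$, the distribution in (3) satisfies

$$
r_t\le\frac{2K}\gamma+\frac\gamma4\sum_ap_{t,a}(\hat y_{t,a}-h(\mathbf x_{t,a}))^2. \tag{11}
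$$

Substituting $\gamma=2K/(\eta y_l)$ gives the first claim.

Write $h=h(\mathbf x_{t,a_t})$ and $d=\hat y_{t,a_t}-h$. Let
$$X_t=(\hat y_{t,a_t}-y_t)^2-(h-y_t)^2=d^2-2d(y_t-h).$$
Hoeffding's lemma gives $\mathbb E_t[e^{-X_t}\mid Z_t,a_t]\le e^{-d^2/2}\le1-d^2/4$. Averaging over $Z_t$ and $a_t$,
$$\mathbb E_te^{-X_t}\le\exp\Big(-\frac{\rho_t}4\sum_ap_{t,a}(\hat y_{t,a}-h(\mathbf x_{t,a}))^2\Big).$$
Assumption 3 gives $\sum_{t\le T}X_t\le\mathrm{Reg}_{\rm Sq}(T)$. By Ville's inequality, with probability at least $1-\delta/16$,

$$
\sum_{t\le T}\rho_t\sum_ap_{t,a}(\hat y_{t,a}-h(\mathbf x_{t,a}))^2\le4R. \tag{12}
$$

Multiplying by $K/(2y_l)$ proves the second claim. $\blacksquare$

**Basic facts about Phase 1.** Let $\omega_t=(\rho_t+\alpha/2)/(1-\rho_t)$ and $v_t=1+1/(8k_t)\le9/8$. In active rounds $\omega_t=\alpha k_t+\frac\alpha2(1+\alpha k_t)$, and in inactive rounds $\omega_t=\alpha/2$. In both cases
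$$\rho_t\le\alpha k_t,\qquad\omega_t\le2\alpha k_t,\qquad(1-\rho_t)\omega_t^2=(\rho_t+\alpha/2)\,\omega_t\le3\alpha k_t.$$
Since $y_t^2\le y_t$, it follows that $-9/8\le g_t\le2k_t$ and

$$
\mathbb E_tg_t=\frac{\alpha c_t}2+\rho_t(c_t-\mu_t)-\frac{\rho_t\mu_t}{8k_t},\qquad\mathbb E_tg_t^2\le3\alpha k_tc_t+2\rho_t\mu_t. \tag{13}
$$

Next, $0\le W_t\le M_t/2$. The upper bound holds because $G_t\le M_t$. The lower bound follows by induction, since $W_t$ equals either $M_t/2$ or $W_{t-1}+g_t$, and $g_t$ can be negative only if $W_{t-1}\ge U>9/8$.

Finally, for $t\le\tau$ we have $M_{t-1}<4B+2U$. As $U\ge256$ and $B\ge1$,

$$
k_t\le1+2B/U\le2B,\qquad M_\tau\le8B+2U. \tag{14}
$$

**Proof of Lemma 3.2.** Let $D_t=g_t-(S_t-S_{t-1})$ and $h=h(\mathbf x_{t,a_t})$. Since $S_t-S_{t-1}=\alpha c_t+Z_t(c_t-h)$,
$$\mathbb E_tD_t=-\frac{\alpha c_t}2-\frac{\rho_t\mu_t}{8k_t},\qquad D_t+\alpha c_t=(1-Z_t)\omega_ty_t-Z_t(v_ty_t+c_t-h).$$
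The last expression lies in $[-17/8,\,2k_t]$, so $D_t-\mathbb E_tD_t\le5k_t$. Also $(v_ty_t+c_t-h)^2\le2v_t^2y_t+2c_t+h$, which gives
$$\operatorname{Var}_t(D_t)\le\mathbb E_t(D_t+\alpha c_t)^2\le5\alpha k_tc_t+4\rho_t\mu_t\le-32k_t\,\mathbb E_tD_t.$$
Recall that $e^x\le1+x+x^2$ for $x\le1$. Thus for $0<\lambda\le1/(32k_t)$,
$$\mathbb E_te^{\lambda D_t}\le\exp\big(\lambda\mathbb E_tD_t+\lambda^2\operatorname{Var}_t(D_t)\big)\le1.$$

Say that a round of Phase 1 has *level* $j$ if $2^j\le k_t<2^{j+1}$. By (14) there are at most $\log_2(4B)$ levels. Apply Ville's inequality to level $j$ with $\lambda=2^{-j-6}$ and $x=U/256$, and take a union bound over the levels. With probability at least $1-\delta/2$, for every $j$, all partial sums of $D_t$ over level $j$ are at most $2^jU/4$. Summing over the levels visited up to round $t$,
$$G_t-S_t\le\frac U2\max_{i\le t}k_i\le\max\Big\{\frac U2,\frac{M_t}4\Big\}.$$

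If $M_t<2U$, no round so far has been active, so $S_t\ge0$. If $M_t\ge2U$, then
$$S_t\ge G_t-M_t/4=W_t+M_t/4\ge M_t/4.$$
On moving to Phase 2 we have $M_\tau\ge4B+2U$, and hence $S_\tau\ge B$. $\blacksquare$

**Proof of Lemma 3.3.** Define the concave, increasing potential
$$\Phi(x)=\begin{cases}x,&0\le x\le U,\\ U+U\log(x/U),&x>U.\end{cases}$$
Then $\Phi'(W_{t-1})=1/k_t$. Let $\xi_t=g_t/k_t\in[-2,2]$ and $X_t=\xi_t-\xi_t^2/U$.

*A pathwise bound.* Any $x>U$ between $W_{t-1}$ and $W_{t-1}+g_t$ satisfies $x\ge k_tU-9/8\ge k_tU/\sqrt2$. So $\Phi'$ is $2/(Uk_t^2)$-Lipschitz on that interval, and
$$X_t\le\Phi(W_{t-1}+g_t)-\Phi(W_{t-1}).$$
If $M_t=M_{t-1}$, then $W_{t-1}+g_t=W_t$. Otherwise $W_t=M_t/2$ and $W_{t-1}+g_t=M_t/2+(M_t-M_{t-1})/2$. In both cases concavity gives
$$\Phi(W_{t-1}+g_t)-\Phi(W_t)\le\Phi(M_t/2)-\Phi(M_{t-1}/2).$$
Telescoping and using (14),

$$
\sum_{t\le\tau}X_t\le\Phi(W_\tau)+\Phi(M_\tau/2)\le2U+2U\log(1+4B/U). \tag{15}
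$$

*Concentration.* Define $q_t$ by $\alpha q_t=\mathbb E_t\xi_t-\frac1{32}\mathbb E_t\xi_t^2$. Since $U\ge256$, we have $X_t^2\le1.02\,\xi_t^2$, and hence $\mathbb E_tX_t-\frac1{64}\mathbb E_tX_t^2\ge\alpha q_t$. The inequality $e^x\le1+x+x^2$ then gives $\mathbb E_te^{-X_t/64}\le e^{-\alpha q_t/64}$. Note that $64\iota\le U$. By Ville's inequality and (15), with probability at least $1-\delta/16$,

$$
\alpha\sum_{t\le\tau}q_t\le3U+2U\log(1+4B/U). \tag{16}
$$

*Relating $q_t$ to regret.* By (13),
$$q_t\ge\frac{13c_t}{32k_t}+\frac{\rho_t}{\alpha k_t}(c_t-\mu_t)-\frac{6\rho_t\mu_t}{32\alpha k_t^2}.$$
In an inactive round $k_t=1$ and $\rho_t=0$, so $q_t\ge c_t/3\ge\bar r_t/3$.

In an active round $\rho_t/(\alpha k_t)=1-\rho_t$. Moreover $(1-\rho_t)(c_t-\mu_t)=\bar r_t-r_t$ and $\mu_t\le c_t+r_t$. Therefore
$$q_t\ge\bar r_t+\frac{7c_t}{32k_t}-\frac{38}{32}r_t\ge\frac{\bar r_t}3-2\Big(r_t-\frac{c_t}{10k_t}\Big).$$
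Summing over $t\le\tau$ and applying (16) proves the lemma. $\blacksquare$

**Proof of Lemma 3.4.** For $V\in[0,1]$, convexity gives $\mathbb Ee^V\le e^{2\mathbb EV}$ and $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$. Within each phase, apply Ville's inequality with $x=\iota$ to three sequences: $\eta_t\hat w_t$, $\hat w_t$, and the instantaneous regret. Let $Y_I=\sum_I\hat w_t$. By (6), with probability at least $1-6\delta/16$, every initial segment satisfies
$$\sum_I\eta_tw_t\le2\sum_I\eta_t\hat w_t+2\iota,\qquad Y_I\le2(L_I+\bar R_I)+\iota,\qquad\mathrm{Reg}_I\le2\bar R_I+\iota.$$
Since $\Gamma\ge1\ge\hat w_t$, and reading $0/0$ as $0$,
$$\sum_I\eta_t\hat w_t\le\sqrt\Gamma\sum_{t\in I}\frac{\hat w_t}{\sqrt{\sum_{i\in I,\,i\le t}\hat w_i}}\le2\sqrt{\Gamma Y_I}.$$
Also $\Gamma/\eta_n\le\Gamma+\sqrt{\Gamma Y_I}$. The quantity to be bounded is thus at most $5\sqrt{\Gamma Y_I}+\Gamma+2\iota$. Substituting the bound on $Y_I$, and using $5\sqrt2\le8$ and $\iota\le\Gamma/4$, completes the proof. $\blacksquare$

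## C Proof of Regret Bound for Cushion-FastCB

We verify the two claims of Lemma 3.1 in the setting of Section 4. Write $\tilde e_t=e_t/(140K)$.

Theorem 4 of Foster and Krishnamurthy (2021) shows that, for $\gamma\ge10K$ and any mean costs in $[0,1]$, the distribution in (10) satisfies
$$r_t\le\frac{5K}\gamma\mu_t+7\gamma\,\tilde e_t.$$
With $\gamma=10K/\eta$ and $\mu_t=h_t^*+r_t$, this reads $(1-\eta/2)r_t\le\eta h_t^*/2+70K\tilde e_t/\eta$. As $\eta\le1$, we obtain $r_t\le\eta h_t^*+e_t/\eta$.

For the second claim, write $h=h(\mathbf x_{t,a_t})$, $\hat y=\hat y_{t,a_t}$ and $X_t=\ell(\hat y,y_t)-\ell(h,y_t)$. If $0<h<1$, the weighted AM–GM inequality gives
$$e^{-X_t/2}\le y_t\sqrt{\hat y/h}+(1-y_t)\sqrt{(1-\hat y)/(1-h)}.$$
Consequently,
$$\mathbb E_t[e^{-X_t/2}\mid Z_t,a_t]\le\sqrt{h\hat y}+\sqrt{(1-h)(1-\hat y)}\le1-\frac{(\sqrt h-\sqrt{\hat y})^2}2\le1-\frac{(h-\hat y)^2}{4(h+\hat y)}.$$
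If $h\in\{0,1\}$, then $y_t=h$ almost surely and the same bound holds directly.

Hence $\mathbb E_te^{-X_t/2}\le e^{-\rho_t\tilde e_t/4}$. By Ville's inequality and Assumption 4, with probability at least $1-\delta/16$,
$$\sum_{t\le T}\rho_t\tilde e_t\le2\,\mathrm{Reg}_{\rm KL}(T)+4\iota\le4R.$$
This is $\sum_t\rho_te_t\le\Gamma$. $\blacksquare$

## D Proof of the Lower Bound

Arm $K$ is the baseline and has a constant, deterministic cost. A *deviation* is a play of any other arm, and the costs of those arms are Bernoulli. Contexts come from a finite set of labels, which may be identified with distinct points of the unit ball.

We draw $h$ uniformly from the class. If, with probability greater than $\delta$, either (2) fails or the regret is at least $x$, then the same is true for some fixed $h$. In that case $\mathfrak R\ge x$.

The first two constructions have baseline cost at most $1/2$ and baseline gap exactly $1/4$. Given an integer $m\ge1$, let $n=\lfloor m/(20\alpha)\rfloor\ge50m$. Our choices of $m$ satisfy $m\le\Lambda$, so $n\le T$. We *stop* the game at round $n$ or at the $m$-th deviation, whichever comes first. Let $\mathcal E$ be the event that, at this point, one of the following holds.

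- There have been fewer than $m$ deviations. Then the regret is at least $(n-m)/4=\Omega(m/\alpha)$.
- There have been $m$ deviations, and their total mean cost exceeds the baseline's on those rounds by at least $m/20$. Then (2) fails, since the accumulated allowance is at most $\alpha n/2\le m/40$.

Thus $\Pr(\mathcal E)>\delta$ implies $\mathfrak R=\Omega(m/\alpha)$.

### D.1 The term $K\log(1/\delta)$

Let $k=K-1\ge2$ and $m=\lfloor\frac k4\log(1/\delta)\rfloor\ge3$. The contexts are fixed and the baseline costs $1/2$. Under $h_v$, for $v\in[k]$, arm $v$ has mean $1/4$ and the other non-baseline arms have mean $1$.

Fix the learner's random seed, and consider the stopped run in which every deviation returns cost $1$. Let $\nu_v$ be the number of plays of arm $v$ in this run. Since $\sum_v\nu_v\le m$, Markov's inequality shows that at least a sixth of the arms have $\nu_v\le1.2m/k\le0.6m$.

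For such a $v$, this run occurs under $h_v$ with probability $4^{-\nu_v}\ge\delta^{0.3\log4}\ge\sqrt\delta$. If the run contains $m$ deviations, their excess mean cost is at least $0.4m/2-0.6m/4=m/20$. Hence $\Pr(\mathcal E)\ge\sqrt\delta/6>\delta$. $\blacksquare$

### D.2 The term $K\log N$

Let $k=\lfloor(K-1)/2\rfloor\ge K/4$, $d=\lfloor\log_2(N/k)\rfloor\ge\frac12\log_2N$ and $m=\lfloor kd/4\rfloor$. If $m<64$, then $K\log N=\mathcal O(1)$ and the class in D.1 suffices. So assume $m\ge64$.

The baseline costs $1/4$. Arrange $2k$ of the other arms in pairs, indexed by $(j,\sigma)\in[k]\times\{0,1\}$. A leftover arm, if there is one, has mean $1$. The context of arm $(j,\sigma)$ is $(j,\sigma,s)$, where $s$ is one plus the number of earlier plays of pair $j$, capped at $d$. For $i\in[k]$ and $\theta\in\{0,1\}^d$, define
$$h_{i,\theta}(j,\sigma,s)=\begin{cases}1/2,&j\ne i,\\ \mathbf 1\{\sigma\ne\theta_s\},&j=i.\end{cases}$$
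This class has $k2^d\le N$ members.

Each of the first $d$ plays of pair $i$ reveals a fresh bit of $\theta$, so its cost is a fair coin given $i$ and the past. Consider an auxiliary run, independent of $i$, in which every paired arm returns a fresh fair coin. We can couple the real run to agree with it until the $(d+1)$-th play of pair $i$. The stopped auxiliary run plays pair $i$ more than $d$ times with probability at most $m/(kd)\le1/4$.

In the stopped auxiliary run, sum $y_t-1/2$ over the plays of pair $i$. This is a stopped martingale with variance at most $m/4$. By Chebyshev's inequality it is below $-m/8$ with probability at most $16/m\le1/4$.

On pair $i$, the observed cost equals the mean cost. So, outside these two events, $m$ deviations have total mean cost at least $m/2-m/8$. This exceeds the baseline's cost by at least $m/8$. Hence $\Pr(\mathcal E)\ge1/2$. $\blacksquare$

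### D.3 The term $J\log(2J/\delta)$

The game proceeds in stages with geometrically shrinking gaps. The budget earned in earlier stages is too small to test the arms of the current stage safely. Define
$$Q=\lfloor\log_{256}(1/\beta)\rfloor,\qquad\kappa=\frac Q{256\,\delta},\qquad\lambda=\frac{\lfloor2\log\kappa\rfloor}{256}.$$
Then $Q\ge1$ and $Q=\Theta(J)$. Also $\lambda\ge1/128$ and $\lambda=\Theta(\log(2J/\delta))$. For $j\in[Q]$, let
$$\epsilon_j=16^{-j}\ge\sqrt\beta,\qquad m_j=\lambda/\epsilon_j^2\in\mathbb N,\qquad n_j=\lfloor\lambda/(\alpha\epsilon_j)\rfloor.$$

The class is indexed by $v\in\{1,2\}^Q$, so it has $2^Q\le1/\beta\le N$ members. The baseline costs $1/2$. In stage $j$, arm $a$ has context $(j,a)$, and the means are:

- $1/2-\epsilon_j$ for arm $v_j$;
- $1/2+3\epsilon_j$ for arm $3-v_j$;
- $1$ for every other non-baseline arm.

The baseline gap is $\epsilon_j\ge\Delta_l$. Stage $j$ ends after $n_j$ rounds or at its $m_j$-th deviation, whichever comes first. Call the stage *cut* if it contains $m_j$ deviations. The stages last at most $\frac{16}{15}\lambda\alpha^{-3/2}\le T$ rounds in total, after which the last contexts are repeated.

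*A cut stage risks a violation.* Suppose stage $j$ is cut and at most half of its deviations are on arm $v_j$. These $m_j$ deviations then have excess mean cost at least $m_j\epsilon_j$. At the end of the stage, the surplus is at most

$$
\frac\alpha2\sum_{i\le j}n_i+\sum_{i<j}m_i\epsilon_i-m_j\epsilon_j\le\frac\lambda{\epsilon_j}\Big(\frac8{15}+\frac1{15}-1\Big)<0. \tag{17}
$$

*Change of measure.* Condition on the learner's seed, on $v_1,\dots,v_{j-1}$, and on the history before stage $j$. Then $v_j$ is still uniform. Let $P_a$ be the law of the stage when $v_j=a$, and let $\bar P=(P_1+P_2)/2$.

The means of arms $1$ and $2$ lie in $[1/4,3/4]$. One deviation therefore has $\chi^2$-divergence at most $(4\epsilon_j)^2/(3/16)\le86\epsilon_j^2$ between the two laws, in either direction. Baseline rounds have divergence zero. So the squared likelihood ratio, divided by $1+86\epsilon_j^2$ for each deviation made, is a supermartingale. The second moment of the likelihood ratio at the end of the stage is thus at most $(1+86\epsilon_j^2)^{m_j}\le e^{86\lambda}\le\kappa$. By Cauchy–Schwarz,
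$$\bar P(F)^2\le\kappa P_a(F)\qquad\text{for every event }F\text{ and }a\in\{1,2\}.$$

Split the event that the stage is cut into disjoint events $F_1$ and $F_2$, where on $F_a$ arm $a$ receives at most half of the deviations. By (17),
$$\bar P(\text{cut})^2\le2\kappa\big(P_1(F_1)+P_2(F_2)\big)\le4\kappa\Pr\big(\text{(2) fails in stage }j\mid\text{past}\big).$$

*Summing over stages.* Let $A_j$ be the event that stage $j$ is cut and (2) has not failed before that stage. Let $V_j$ be the event that (2) fails for the first time in stage $j$. By the last display and Jensen's inequality, $\Pr(A_j)^2\le4\kappa\Pr(V_j)$. The events $V_j$ are disjoint, so the algorithm's guarantee gives $\sum_j\Pr(V_j)\le\delta$. By Cauchy–Schwarz,
$$\sum_{j\le Q}\Pr(A_j)\le\sqrt{4\kappa Q\delta}=Q/8.$$

By Markov's inequality, with probability at least $3/4-\delta>\delta$, the constraint holds throughout and at least $Q/2$ stages are not cut. Each such stage contributes regret at least
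$$(n_j-m_j)\epsilon_j\ge\frac\lambda\alpha-\epsilon_j-\frac\lambda{\epsilon_j}\ge\frac\lambda\alpha\big(1-8\alpha-\sqrt\alpha\big)\ge\frac\lambda{2\alpha}.$$
Therefore $\mathfrak R\ge Q\lambda/(4\alpha)=\Omega\big(J\log(2J/\delta)/\alpha\big)$. $\blacksquare$
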